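# Assistive Dueling Bandits, One Round at a Time: A Short Proof of the Max-Finding Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In an **assistive dueling bandit**, an assistant offers two of $K$ arms per round to a human who is still learning, and it sees only which arm is taken. Bedaywi, Laidlaw, Tripp and Haghtalab [2026] proved that any routine that finds an $L$-max of a tournament in $Q$ queries yields a low-regret assistant, even when the human's own regret bound $g$ is unknown.

We give a simpler proof of their theorem, for the same algorithm and under the same hypotheses. We charge each round an amount that depends only on its index. Adding the charges bounds the regret over $T$ rounds by

$$Q+8(L+3)(K+Q)\sum_{n\le T/(K+Q)}\frac{g(n)}{n},$$

and both rates in the theorem are elementary estimates of this sum. The same proof shows that a knockout tournament removes the factor $\log\log K$ from their $\tilde{\mathcal O}(\sqrt{KT})$ guarantee.

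## 1 Introduction

A person who picks an item from a menu may like it, or may only be trying it out. A recommender that sees the pick, but not the enjoyment that follows, must make progress without knowing which.

Bedaywi et al. [2026] show that this is possible as long as the person has low regret on each pair of items. Their assistant repeats each comparison in a batch, passes the majority outcomes to a max-finding routine, and doubles the batch length from phase to phase. Their main result, Theorem 4.1, gives one regret bound for a general learning rate $g$ and a sharper one for power laws.

Their proof, which is the only earlier one we know of, keeps its accounts by batch. A subadditivity lemma distributes the human's mistakes over the batches, and the two kinds of batch are estimated separately. The general bound then comes from counting the batches and applying Jensen's inequality. The power-law bound needs a second summation, which separates early phases from late ones. This leads to our question:

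*Can one estimate for a single round replace the accounting by batches?*

**A Charge for Each Round.** Let $h(n)=g(n)/n$ be the bound on the human's average regret after seeing a pair $n$ times, and let $n_t=\lceil t/(4(K+Q))\rceil$. We charge round $t$ a fixed multiple of $h(n_t)$. The charge covers both agents:

- **The assistant.** Its menu is within $L+2$ comparisons of a best arm, and each comparison errs by at most $2h(n_t)$.
- **The human.** The menu is shown at least $n_t$ times in all, so the human's average regret on it is at most $h(n_t)$.

The first call to the routine and the last menu are exceptions, and each takes one line. Since the charge is the same in every execution, adding it up requires no information about the batches. The subadditivity lemma, the separate estimates, the count of phases, Jensen's inequality and the second pass over the batches all drop out.

## 2 Related Work

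The model, Algorithm 1 and the two rates are due to Bedaywi et al. [2026]. From their proof we keep the union bound, the fact that a majority is an imprecise comparison, the chaining of comparisons, and the distinction between a bad menu and a bad pick. What we replace is the accounting that turns these facts into a regret bound. Summing a per-round error is itself a familiar device from the analysis of confidence-bound algorithms [Lattimore and Szepesvári, 2020].

Ajtai et al. [2015] study max-finding when close values may be compared arbitrarily, and relate it to short paths in tournaments. Their deterministic routine with linearly many queries is the origin of the factor $\log\log K$ in Bedaywi et al. For stochastic feedback, median elimination [Even-Dar et al., 2002] and the Knockout algorithm [Falahatgar et al., 2017] keep errors from accumulating by sampling later stages geometrically more often. We borrow that idea for the extension in Section 4.4.

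Other models of helping a learning user appear in Chan et al. [2019], Donahue et al. [2022] and Yao et al. [2022]. Our proofs invoke no result from any of the works above.

## 3 Preliminaries

### 3.1 Notation

We write $[K]=\{1,\dots,K\}$, with $K\ge2$, and $\log=\log_2$. Sums over $n$ range over positive integers.

### 3.2 The Assistive Dueling Bandit Setting

Each arm $i\in[K]$ has a fixed reward distribution with mean $\mu_i\in[0,1]$. Its **gap** is $\Delta_i=\max_k\mu_k-\mu_i$. The gap of a nonempty set of arms is $\Delta(S)=\min_{i\in S}\Delta_i$.

In round $t$, the assistant shows a pair $S_t$, and the human pulls some $i_t\in S_t$. The assistant observes $i_t$, but only the human observes the reward. We write $N_t(S)$ for the number of rounds up to $t$ in which $S$ was shown.

**Definition 1 (Human Regret).** *The regret after $T$ rounds is $R(T)=\sum_{t=1}^T\Delta_{i_t}$.*

### 3.3 The Human Model

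For each $\eta\in(0,1)$, let $g(\cdot,\eta)$ be concave and nondecreasing on $[0,\infty)$, with $g(0,\eta)=0$. Then $g(x,\eta)/x$, the slope of the chord from the origin, is nonincreasing in $x$.

**Definition 2 ($g$-Rationality).** *A human is $g$-rational if, for each time $t$, pair $S$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$\sum_{u\le t:\ S_u=S}\big(\Delta_{i_u}-\Delta(S)\big)\le g(N_t(S),\eta).\tag{1}$$

## 4 A Per-Round Analysis of the Reduction

Section 4.1 bounds the error of one comparison. Section 4.2 states the algorithm and shows that late rounds belong to long comparisons. Section 4.3 combines the two to prove the theorem.

### 4.1 Majorities as Imprecise Comparisons

Fix a horizon $T$, a $g$-rational human and $\delta\in(0,1)$. Set

$$\delta_0=\frac{\delta}{T\binom K2},\qquad g(x)=g(x,\delta_0),\qquad h(x)=\frac{g(x)}x .$$

By a union bound, with probability at least $1-\delta$, inequality (1) holds with $\eta=\delta_0$ for all pairs and all $t\le T$. **We work on this event from now on.**

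A **match of length $m$** shows one pair for $m$ consecutive rounds. Its **winner** is an arm chosen in at least half of all showings of that pair so far. Ties may be broken in any way.

**Observation 1 (Winners Are Nearly as Good).** *Suppose $i$ wins a match against $j$ that ends by time $T$, when the pair has been shown at least $x>0$ times. Then $\Delta_i\le\Delta_j+2h(x)$.*

*Proof.* Let $N\ge x$ be the number of showings. The terms in (1) are nonnegative, and at least $N/2$ of them are at least $\Delta_i-\Delta_j$. Hence $\Delta_i-\Delta_j\le 2h(N)\le2h(x)$. □

### 4.2 The Algorithm and Its Schedule

**Definition 3 ($L$-Max Oracles).** *For $L\ge1$, an $L$-max of a tournament is a vertex that reaches every vertex by a directed path of at most $L$ edges. An $L$-max oracle with query complexity $Q$ returns an $L$-max of any tournament on at most $K$ vertices, after adaptively asking for the directions of at most $Q$ edges.*

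An oracle is specified only for answers consistent with a tournament. We therefore take it to keep the first answer if it asks about a pair twice in one run.

**Algorithm 1** [Bedaywi et al., 2026]. Given an oracle $\mathcal A$, set $W_0=[K]$. Run the following phases $s=0,1,2,\dots$, stopping after round $T$.

1. Run $\mathcal A$ on $W_s$. Answer each query with a match of length $2^s$, directing the edge from winner to loser. Call the output $c_s$.
2. Play a match of length $2^{s+1}$ between $c_s$ and each other arm of $[K]$. Let $W_{s+1}$ consist of $c_s$ and the arms that beat it.

Put $B=K+Q$ and $n_t=\lceil t/(4B)\rceil$.

**Observation 2 (Late Matches Are Long).** *If round $t$ belongs to a match of length $m$, then $n_t\le\lceil m/2\rceil$.*

*Proof.* Match lengths are powers of two, they never decrease, and each occurs at most $B$ times. Thus $t\le B(1+2+4+\dots+m)<2Bm$. □

### 4.3 Charging Each Round

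**Lemma 1 (Every Menu Is Good).** *If round $t\le T$ comes after the first oracle call, then $\Delta(S_t)\le2(L+2)h(n_t)$.*

*Proof.* Round $t$ belongs to a match of length $2^{s+1}$ for some $s\ge0$, so $n_t\le2^s$ by Observation 2. Let $\varepsilon=2h(n_t)$. By Observation 1, in every earlier match of length at least $2^s$, the winner's gap exceeds the loser's by at most $\varepsilon$. This gives

$$\Delta(S_t)\ \le\ \Delta_{c_s}+\varepsilon\ \le\ \Delta(W_s)+(L+1)\varepsilon\ \le\ (L+2)\varepsilon .\tag{2}$$

The first inequality holds because every match of length $2^{s+1}$ involves $c_s$ or an arm that has already beaten $c_s$ at that length.

For the second, complete the oracle's answers in phase $s$ to a tournament on $W_s$ by directing each unqueried edge out of an endpoint of smallest gap. The oracle's run is a valid run on this tournament, so $c_s$ reaches a best arm of $W_s$ in at most $L$ edges. Every edge $i\to j$ satisfies $\Delta_i\le\Delta_j+\varepsilon$.

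The third holds because an arm of gap zero either lies in $W_s$ or lost a match of length $2^s$ to $c_{s-1}\in W_s$. □

Parts (a) and (b) below are the two bounds of Bedaywi et al. [2026, Theorem 4.1], with explicit constants.

**Theorem 1 (The Max-Finding Reduction).** *Run Algorithm 1 with any $L$-max oracle of query complexity $Q$ and any $g$-rational human. If $T\ge2B$, then with probability at least $1-\delta$,*

$$R(T)\le Q+8(L+3)B\sum_{n\le T/B}\frac{g(n,\delta_0)}{n}.\tag{3}$$

*On the same event, the following hold.*

*(a) For every $g$,*

$$R(T)\le Q+24(L+3)\,B\log(T/B)\;g\!\left(\frac{T}{B\log(T/B)},\,\delta_0\right).$$

*(b) If $g(n,\eta)\le Cf(\eta)\,n^\alpha$ for all $n\ge1$ and all $\eta$, where $\alpha>0$, then*

$$R(T)\le Q+\frac{8C(L+3)}{\min(\alpha,1)}\,f(\delta_0)\,B^{1-\alpha}T^\alpha .$$

*Proof.* Let $H=\sum_{t\le T}h(n_t)$. Adding (1) over all pairs at time $T$ gives

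$$R(T)\le\sum_{t\le T}\Delta(S_t)+\sum_S g(N_T(S)).$$

The first oracle call takes at most $Q$ rounds, so by Lemma 1 the first sum is at most $Q+2(L+2)H$.

If $S\ne S_T$, every match on $S$ was completed. Observation 2 then gives $N_T(S)\ge n_t$ whenever $S_t=S$, so

$$g(N_T(S))=\sum_{t\le T:\ S_t=S}h(N_T(S))\le\sum_{t\le T:\ S_t=S}h(n_t).$$

These pairs contribute at most $H$ in total, and $S_T$ contributes at most $g(T)=Th(T)\le H$. Hence $R(T)\le Q+2(L+3)H$. The sequence $n_t$ takes each value at most $4B$ times and never exceeds $\lceil T/(4B)\rceil\le T/B$. This proves (3).

Now write $y=T/B\ge2$. For (a), take $x=y/\log y$. We have $h(n)\le g(x)/n$ for $n\le x$, and $h(n)\le g(x)/x$ for $n\ge x$. Therefore

$$\sum_{n\le y}h(n)\le g(x)\left(1+\ln y+\frac yx\right)\le3g(x)\log y .$$

For (b), use $\sum_{n\le y}n^{\alpha-1}\le y^\alpha/\min(\alpha,1)$. □

**Short Horizons.** When $T<2B$, the additive $\mathcal O(Q)$ term already covers the regret. Indeed, an oracle's queries on $K$ vertices must form a connected graph, since otherwise all edges between its output's component and the rest could point into that component. So $Q\ge K-1$, and $R(T)\le T<2B\le6Q$.

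### 4.4 Extensions

For $g(n,\eta)=\sqrt{n\log(1/\eta)}$, Bedaywi et al. [2026, Corollary 1] use a recursive oracle to obtain regret $\mathcal O\big(K+\log\log(K)\sqrt{KT\log(TK/\delta)}\big)$. In Appendix A we replace that oracle with a knockout tournament that replays its later games. This gives a better bound, and the assistant still needs no knowledge of $g$.

**Corollary 1 (Knockout Assistants).** *There is one assistant with the following guarantee. For every $g$-rational human with $g(n,\eta)\le Cf(\eta)n^\alpha$ for all $n\ge1$ and all $\eta$, where $0<\alpha<1$, with probability at least $1-\delta$,*

$$R(T)=\mathcal O\big(K+f(\delta_0)K^{1-\alpha}T^\alpha\big).$$

*The implied constant depends only on $C$ and $\alpha$. In particular, $g(n,\eta)=\sqrt{n\log(1/\eta)}$ gives regret $\mathcal O\big(K+\sqrt{KT\log(TK/\delta)}\big)$.*

## 5 Discussion

The two rates of the reduction are estimates of one quantity, $\sum_{n\le T/B}g(n)/n$. The logarithm in the general rate comes from the harmonic series, which explains why it disappears for power laws. The proof uses concavity only to know that $g(x)/x$ is nonincreasing. It also uses only an upper bound on the number of matches of each length, so oracles that stop early need no separate treatment.

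Corollary 1 is limited to exponents below one, and its constant grows as $\alpha\to1$. We do not determine the best dependence on $K$ for an arbitrary concave $g$.

## References

Miklós Ajtai, Vitaly Feldman, Avinatan Hassidim, and Jelani Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 12(2), 2015. arXiv:1501.02911.

Mark Bedaywi, Cassidy Laidlaw, Austin Tripp, and Nika Haghtalab. Assistive dueling bandits: No-regret algorithms for assisting no-regret users. In *Conference on Neural Information Processing Systems*, 2026.

Lawrence Chan, Dylan Hadfield-Menell, Siddhartha Srinivasa, and Anca Dragan. The assistive multi-armed bandit. In *ACM/IEEE International Conference on Human-Robot Interaction*, 2019. arXiv:1901.08654.

Kate Donahue, Sreenivas Gollapudi, and Kostas Kollias. "I pick you choose": Joint human-algorithm decision making in multi-armed bandits. In *NeurIPS Workshop on Human in the Loop Learning*, 2022.

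Eyal Even-Dar, Shie Mannor, and Yishay Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In *Conference on Computational Learning Theory*, 2002.

Moein Falahatgar, Alon Orlitsky, Venkatadheeraj Pichapati, and Ananda Theertha Suresh. Maximum selection and ranking under noisy comparisons. In *International Conference on Machine Learning*, 2017. arXiv:1705.05366.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Fan Yao, Chuanhao Li, Denis Nekipelov, Hongning Wang, and Haifeng Xu. Learning the optimal recommendation from explorative users. In *AAAI Conference on Artificial Intelligence*, 2022. arXiv:2110.03068.

## A Proof of the Knockout Bound

Replace $\mathcal A$ in Algorithm 1 by the following routine, modeled on Knockout [Falahatgar et al., 2017]. In stage $r=0,1,\dots$, pair up the surviving arms of $W_s$, with one bye if their number is odd. Query each pair $\lceil(3/2)^r\rceil$ times, and advance the winner of the last of these matches. Return the final survivor.

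*Proof of Corollary 1.* Enlarging $g$ preserves rationality, so we may assume $g(x,\eta)=Cf(\eta)x^\alpha$. The proof of Theorem 1 uses only two facts about the oracle: it makes at most $Q$ queries, all within $W_s$, and its output satisfies the middle inequality of (2). We check both for the new routine.

Stage $r$ starts with $k=\lceil|W_s|/2^r\rceil$ arms, so it has $\lfloor k/2\rfloor\le k-1\le K/2^r$ pairs. The number of queries is therefore at most

$$\sum_{r\ge0}\frac K{2^r}\big(1+(3/2)^r\big)=6K .$$

Next take $t$, $s$ and $\varepsilon$ as in Lemma 1, and let $\rho=(2/3)^{1-\alpha}<1$. A pair decided in stage $r$ of phase $s$ has been shown at least $(3/2)^r2^s\ge(3/2)^rn_t$ times. By Observation 1, that stage raises the smallest surviving gap by at most

$$2h\big((3/2)^rn_t\big)=\rho^r\varepsilon .$$

Summing over stages gives $\Delta_{c_s}\le\Delta(W_s)+\varepsilon/(1-\rho)$.

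Thus Theorem 1(b) holds with $Q=6K$, $B=7K$ and $L=1/(1-\rho)$ whenever $T\ge14K$. For smaller $T$, we have $R(T)\le T<14K$. □
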